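# Near-Optimal Adoption of Bidirectional Firewalls under Reciprocal Threats: Is Seeding Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firewall that filters outgoing as well as incoming attacks invites free-riding, and among heterogeneous Internet service providers (ISPs) the price of anarchy is unbounded. We study a remedy that needs no knowledge of the network. Every ISP receives a free, enabled copy of the firewall, and then best-responds myopically at Poisson times of a common rate. Suppose that firewalls do not cooperate, attack intensities are symmetric, losses are linear with a common slope, and each single source of attacks is small relative to its target's firewall cost. We prove that on every such network the equilibrium reached has expected social cost at most $3+o(1)$ times the centralized optimum, and that 3 is sharp. If loss slopes differ by a factor $\kappa$ and opposite intensities by a factor $\nu$, the sharp constant for any equilibrium reached is $1+2\kappa\nu$. For $N$ ISPs with equal costs, symmetric intensities and a common linear loss, leaving each ISP unseeded with probability $\varepsilon$ gives worst-case ratio $\Theta(1+\min\{\varepsilon N,\sqrt N\})$.

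## I. Introduction

An attack that crosses the Internet can be stopped at the border of the network that launches it, or at the border of the network that receives it. Khouzani, Sen and Shroff [1] modeled how shortsighted ISPs adopt a firewall that works in both directions. For identical ISPs they found that free-riding cancels the welfare gain from outgoing protection, and concluded that efficient regulation must reach the ISPs as well as the firewall. They also observed that the equilibrium depends on the initial seeding, and left the seeding of heterogeneous ISPs open.

With heterogeneous traffic it matters *which* ISPs filter. Some equilibria then cost $N-1$ times the optimum, and finding the optimum is NP-hard even with complete data. We show that the adoption process solves this problem up to a constant factor by itself, provided that threats are roughly reciprocal, marginal losses are comparable, and every firewall starts enabled. A bound on the size of single sources is also needed.

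Throughout, firewalls do not cooperate, copies are free, and social cost means running costs plus intrusion losses. Our results are the following.

- After full seeding, the equilibrium reached costs in expectation at most $1+\kappa\nu(2+5\sqrt\beta+15\beta)$ times the optimum (Theorem III.3). Here $\kappa$ measures the spread of marginal losses, $\nu$ the asymmetry of attack intensities, and $\beta$ the size of a single source. The number of ISPs, the topology and the quality of the firewall do not enter. A similar bound, with an exponentially decaying extra term, holds at all times even if no equilibrium is reached.
- As $\beta\to0$, which is the large-population regime of [1], the constant $1+2\kappa\nu$ is exact (Theorem IV.1).
- Acting on the firewall alone gives the same guarantee. It suffices to release it with incoming protection only, and to turn on outgoing protection once every ISP has revised its decision (Corollary III.4).
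- With equal costs and $\kappa=\nu=1$, the worst-case ratio is at most 23 under full seeding and $\Theta(\sqrt N)$ without seeding. We determine its order for every intermediate level of random seeding (Theorem V.1).

*Related Literature.* Jiang, Anantharam and Walrand [2] bound the price of anarchy of security investment in terms of traffic imbalance. They assume convexity, which on/off adoption lacks. Other work restores efficiency by adding payments, such as taxes [3] or ransoms between neighbors [4]. The effect of the order of best responses on efficiency is studied in [5] for congestion games, and the speed of random-order dynamics in [6] for public goods games.

Two results are closest to ours. The first is by Balcan, Krehbiel, Piliouras and Shin [7], whose vertex cover game is our model with a perfect firewall and $\kappa=\nu=1$. An informed authority computes a good profile and advertises it. The resulting expected cost is $O(\lceil c_{\max}/w_{\min}\rceil\,c_{\max}/c_{\min})$ times that of the profile, where $c$ and $w$ denote costs and edge weights. Unlike ours, their result tolerates partial compliance and an arbitrary order of moves.

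The second is by Veldt [8], who adapts the analysis of [9] to show that the complement of a random greedy independent set is a 2-approximate vertex cover. His unweighted algorithm is our fully seeded process when the firewall is perfect, costs are equal, and a single unprotected neighbor forces adoption. In that case no decision is ever reversed. Our charging argument borrows from both papers. As in [7], we charge the ISPs that the optimum protects. As in [8], we charge them only for neighbors that are still undecided.

We go beyond these works by (a) using no information about the network and no payments, (b) allowing imperfect firewalls, nonlinear losses, arbitrarily small weights and decisions that are reversed many times, and (c) finding the sharp constant and the exact order of the loss from partial seeding.

## II. System Model

There are $N$ ISPs. Intrusion attempts from the subnet of $i$ on the subnet of $j$ have intensity $\lambda_{ij}\ge0$, with $\lambda_{ii}=0$. As in [1], an attempt succeeds with probability $\pi_1$ if both ends have an enabled firewall, $\pi_0$ if only the target has one, $\Pi_1$ if only the source has one, and $1$ otherwise. The assumptions of [1] for non-cooperating firewalls are
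$$0\le\pi_0\Pi_1\le\pi_1\le\pi_0\le\Pi_1\le1 .$$
The firewall is *perfect* if $\Pi_1=0$. Put
$$a=\Pi_1-\pi_1,\qquad b=\pi_0-\pi_1,\qquad \delta=1-\Pi_1-b .$$
Then $0\le b\le a$ and $0\le(1-\pi_0)(1-\Pi_1)\le\delta\le1$.

The state is the set $U$ of ISPs whose firewall is **disabled**. Let $d_i=\sum_j\lambda_{ji}$ and $z_i(U)=\sum_{j\in U}\lambda_{ji}$. The rate of successful intrusions on $i$ is $\eta_i(U)$ if $i$ is enabled and $\eta_i(U)+\Delta_i(U)$ if it is disabled, where
$$\eta_i(U)=\pi_1d_i+b\,z_i(U),\qquad \Delta_i(U)=a\,d_i+\delta\,z_i(U).$$
Neither quantity depends on the status of $i$ itself.

An enabled ISP pays $c_i+f_i(\eta_i)$ per unit time, where $c_i>0$. A disabled one pays $f_i(\eta_i+\Delta_i)$. The social cost $J(U)$ is the sum of these costs, and $\mathrm{OPT}=\min_UJ(U)$. The purchase fee of [1] is waived, and distributing copies costs nothing.

We describe an instance by three parameters, $\kappa\ge1$, $\nu\ge1$ and $\beta>0$. Intensities are measured in units that make all marginal losses at least 1.

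| parameter | definition |
|---|---|
| $\kappa$ | $f_i(0)=0$, and all difference quotients of $f_i$ on $[0,d_i]$ lie in $[1,\kappa]$ |
| $\nu$ | $\lambda_{ij}\le\nu\lambda_{ji}$ for all $i,j$ |
| $\beta$ | $\min\{\lambda_{ij},c_i\}\le\beta c_j$ for all $i\ne j$ |

Whatever the intensities, one may take $\beta=\max_{i,j}c_i/c_j$. Whatever the spread of the costs, $\beta$ is small when every $\lambda_{ij}$ is small relative to $c_j$.

The model of [1] has $\lambda_{ij}=\Lambda/N$, equal costs, and
$$f_i(\eta)=\big(C_{1I}(r+\mu)+C_{2I}\big)\frac{\eta}{\mu+\eta},$$
where $r$ is the discount rate, $\mu$ the recovery rate, and $C_{1I},C_{2I}$ the intrusion costs. After a change of units, this gives $\kappa=(1+\Lambda/\mu)^2$, $\nu=1$ and $\beta=O(1/N)$. Here all of these primitives may vary across ISPs.

### A. The Adoption Process

Each ISP revises its decision at the points of its own independent Poisson process. The rate is common, as in [1], and we scale time so that it equals 1. A revising ISP takes the cheaper action in the current state, and keeps its status in a tie. We write $U_t$ for the right-continuous state process. *Full seeding* means $U_0=\emptyset$. The slope bounds give two rules:

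- **(R1)** If $\kappa\Delta_i<c_i$ when $i$ revises, then $i$ chooses to be disabled.
- **(R2)** If $i$ chooses to be disabled at a revision, then $\Delta_i\le c_i$ at that time.

We do not assume that the incentive to adopt is monotone in the adoption of others. Lemma II.2 of [1] asserts such monotonicity, but it can fail. For $\pi_0=\Pi_1=1/2$, $\pi_1=1/4$, $\mu=1$ and $\Lambda=2$, the derivative considered there is positive at zero adoption.

### B. Equilibria and the Price of Anarchy

A state is an *equilibrium* if no ISP strictly prefers to switch. Equilibria are absorbing. Let $W$ be the social cost of the equilibrium reached, with $W=0$ if none is reached. Theorem III.3(b) also covers trajectories that never settle.

When $\kappa=\nu=1$, an equilibrium is reached almost surely, because every switch strictly lowers the standard potential
$$\sum_{i\in U}(ad_i-c_i)+\delta\sum_{\{i,j\}\subseteq U}\lambda_{ij}.$$

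Even then, equilibria can be very poor. Take a perfect firewall, unit costs, and intensity $\lambda$ in both directions on each edge of a complete bipartite graph. Let the sides have sizes $k>1/\lambda$ and $N-k$. Enabling only the second side is an equilibrium of cost $N-k$, while $\mathrm{OPT}\le k$. Hence the price of anarchy grows linearly in $N$ for every fixed $\beta$, and is $N-1$ on a star.

## III. The Problem of an Uninformed Regulator

### A. A Race Between an ISP and Its Neighbors

Define
$$\tau_u=\inf\{t\ge0:\kappa\Delta_u(U_t)\ge c_u\},\qquad \sigma_v=\inf\{t\ge0:v\in U_t\}.$$
Call $u$ *calm* at time $t$ if $t<\tau_u$. The set of calm ISPs only shrinks, and by (R1) a calm ISP chooses to be disabled whenever it revises.

**Lemma III.1.** *Fix any initial state, a number $\theta\ge0$, and weights $w_u\in[0,w]$ with $w>0$. Let $P_t$ be the total weight of the disabled ISPs and $Z_t$ that of the calm ISPs. Fix an ISP $v$. Let $\sigma$ be a random time that is either infinite or a revision time of $v$ with $P_{\sigma-}\le\theta$. Then*
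$$\mathbb E\big[Z_{\sigma-}\mathbf 1\{\sigma<\infty\}\big]\le2\theta+5\sqrt{\theta w}+15w .$$

Informally, an ISP with many calm neighbors rarely gets a chance to disable, because they disable first. The difficulty is that those neighbors may later cease to be calm and re-enable. This gives $v$ new chances, at times that depend on the whole network. The proof controls these returns.

*Proof.* By scaling, assume $w=1$. Let $A$ be the weight of the ISPs that are calm and enabled, and $Q$ the weight of those that are disabled and not calm. Then
$$A+P=Z+Q,\qquad Q\le P. \tag{1}$$
The state together with the calm set is a finite Markov chain. Let $\mathcal L$ be its generator. A revision by $u$ has one of the following effects.

- If $u$ is calm and enabled, $P$ rises by $w_u$ and $A$ falls by at least $w_u$.
- If $u$ is disabled and not calm, $P$ either stays fixed or falls by $w_u$, and $A$ does not rise.
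- Otherwise, $P$ does not fall and $A$ does not rise.

Fix $K>0$ and put $\ell=\theta+K+2$.

*Step 1: little weight re-enables while $P$ is low and $Z$ is high.* The function $F=A/(A+P+1)$ takes values in $[0,1]$. It is nondecreasing in $A$ and nonincreasing in $P$. Revisions of the first kind contribute at most $-A/(A+P+1)$ to $\mathcal LF$. Since $w_u\le1$, a revision of the second kind raises $F$ by at most $Aw_u/((A+P+1)(A+P))$. By (1),
$$\mathcal LF\le-\frac{A}{A+P+1}\cdot\frac{Z}{Z+Q}\le0,$$
where the product is read as zero if $A=0$.

Suppose $P\le\ell<Z$. Then $Q<Z$, so the second factor is at least $1/2$. Also $A\ge Q$ by (1), so the first factor is at least $Q/(Q+P+1)\ge Q/(2\ell+1)$. Dynkin's formula gives
$$\mathbb E\int_0^\infty Q_t\,\mathbf 1\{P_t\le\ell<Z_t\}\,dt\le4\ell+2. \tag{2}$$

*Step 2: a high $Z$ drives $P$ above $\theta$.* For real $x$ define
$$g(x)=\frac1K\int_{\theta+1}^{\theta+1+K}(y-x)_+\,dy,\qquad h(x)=g(x)-g(x+1).$$
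The function $g$ is nonnegative, convex and nonincreasing, with $g(0)=\theta+1+K/2$. It has slope $-1$ up to $\theta+1$ and vanishes from $\ell-1$ on. Its derivative is $(1/K)$-Lipschitz. Consequently $h\ge0$, $h=1$ on $(-\infty,\theta]$, $h=0$ on $[\ell-1,\infty)$, and
$$0\le h(x-1)-h(x)\le\mathbf 1\{x\le\ell\}/K .$$
By convexity, $g(P+w_u)-g(P)\le-w_uh(P)$ and $g(P-w_u)-g(P)\le w_uh(P-1)$. Summing over revisions and using (1),
$$\mathcal L\,g(P)\le-Ah(P)+Qh(P-1)=-(Z-P)h(P)+Q\big(h(P-1)-h(P)\big).$$
While $Z>\ell$, the right side is at most
$$-(Z-\ell)\mathbf 1\{P\le\theta\}+\frac QK\mathbf 1\{P\le\ell\}.$$
Since $Z$ never increases, Dynkin's formula up to the first time $Z\le\ell$, together with (2), yields
$$\mathbb E\int_0^\infty(Z_t-\ell)_+\mathbf 1\{P_t\le\theta\}\,dt\le g(0)+\frac{4\ell+2}{K}. \tag{3}$$

*Step 3: the revisions of $v$.* On $\{\sigma<\infty\}$ we have
$$Z_{\sigma-}\le\ell+\sum_t(Z_{t-}-\ell)_+\mathbf 1\{P_{t-}\le\theta\},$$
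where the sum runs over all revision times of $v$. By the compensation formula for Poisson processes, the expectation of the sum is the left side of (3). The expectation in the lemma is therefore at most
$$\ell+g(0)+\frac{4\ell+2}K=2\theta+7+\frac{3K}2+\frac{4\theta+10}K .$$
The minimum over $K$ is $2\theta+7+\sqrt{24\theta+60}\le2\theta+5\sqrt\theta+15$. ∎

### B. Charging a Trajectory to the Optimum

Fix an optimal state $O$, and let $S$ be its complement, the set of ISPs that the optimum enables. Put
$$w^v_u=\min\{\delta\lambda_{uv},c_u\},\qquad D_v=\sum_{u\in O}w^v_u,\qquad \Gamma=1+\kappa\nu\big(2+5\sqrt\beta+15\beta\big).$$
Note that $w^v_u\le\beta c_v$. We summarize a whole trajectory by
$$M_i=\max_{t\ge0}\min\{c_i,\kappa\Delta_i(U_t)\},\qquad X=\kappa\max_{t\ge0}\sum_i\eta_i(U_t)+\sum_iM_i .$$
At an equilibrium each ISP pays the cheaper of its two costs, which is at most $\kappa\eta_i+\min\{c_i,\kappa\Delta_i\}$. Hence $W\le X$.

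**Lemma III.2.** *For every initial state $U_0$,*
$$\mathbb EX\le\Gamma\cdot\mathrm{OPT}+\kappa\nu\sum_{v\in S\cap U_0}(bd_v+D_v-2c_v).$$

*Proof.* For $v\in S$ let
$$Y_v=\mathbf 1\{\sigma_v<\infty\}\Big(bd_v+\sum_{u\in O:\ \tau_u\ge\sigma_v}w_u^v\Big).$$

Take $u\in O$. The maximum defining $M_u$ is attained at a finite time $t\le\tau_u$. Every $v\in S\cap U_t$ then has $\sigma_v\le\tau_u$. Moreover,
$$\Delta_u(U_t)\le\Delta_u(O)+\delta\sum_{v\in S\cap U_t}\lambda_{vu},\qquad \min\{c_u,\kappa\delta\lambda_{vu}\}\le\kappa\nu\,w_u^v .$$
Since $x\mapsto\min\{c_u,x\}$ is subadditive on $[0,\infty)$,
$$M_u\le\kappa\Delta_u(O)+\kappa\nu\sum_{v\in S}w^v_u\,\mathbf 1\{\sigma_v<\infty,\ \sigma_v\le\tau_u\}.$$
For $v\in S$ we use $M_v\le c_v$. Finally, $\sum_i\lambda_{vi}\le\nu d_v$, so at all times
$$\sum_i\eta_i(U_t)\le\sum_i\eta_i(O)+\nu\sum_{v\in S}bd_v\mathbf 1\{\sigma_v<\infty\}.$$
The total intrusion loss $L$ in state $O$ is at least $\sum_i\eta_i(O)+\sum_{u\in O}\Delta_u(O)$. Adding the three bounds gives
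$$X\le\kappa L+\sum_{v\in S}(c_v+\kappa\nu Y_v). \tag{4}$$

If $v\in U_0$, then $Y_v=bd_v+D_v$. Suppose $v\notin U_0$. If $ad_v>c_v$, then $v$ never disables by (R2), and $Y_v=0$. Otherwise put $\theta=c_v-ad_v$. By (R2), when $v$ first disables,
$$\sum_{u\in U}w_u^v\le\delta z_v(U)\le\theta .$$
Apply Lemma III.1 with the weights $w_u^v$, with $w=\beta c_v$ and with $\sigma=\sigma_v$. The ISPs that are calm just before $\sigma_v$ are those with $\tau_u\ge\sigma_v$. Using $b\le a$,
$$\mathbb EY_v\le ad_v+2(c_v-ad_v)+(5\sqrt\beta+15\beta)c_v\le(2+5\sqrt\beta+15\beta)c_v .$$
Substitute into (4), and use $\mathrm{OPT}=L+\sum_{v\in S}c_v$ and $\kappa\le1+2\kappa\nu\le\Gamma$. ∎

### C. Full Seeding Is Near-Optimal

**Theorem III.3.** *Consider any instance with parameters $\kappa,\nu,\beta$.*

*(a) If every initially disabled ISP satisfies $(1-\Pi_1)d_i\le2c_i$, and in particular under full seeding, then*
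$$\mathbb EW\le\Gamma\cdot\mathrm{OPT}=\Big(1+\kappa\nu\big(2+5\sqrt\beta+15\beta\big)\Big)\mathrm{OPT}.$$

*(b) Under full seeding, for every $t\ge0$,*
$$\mathbb EJ(U_t)\le\kappa(1+\nu)\,\Gamma\cdot\mathrm{OPT}+e^{-t}\sum_ic_i .$$

The benchmark is a planner who knows everything and dictates every decision. The regulator knows nothing and acts once. By (b), the expected cost is within a constant factor of the optimum after time $\ln(\sum_ic_i/\mathrm{OPT})$, however long convergence takes.

*Proof.* (a) For $v\in S\cap U_0$ we have $bd_v+D_v\le(b+\delta)d_v=(1-\Pi_1)d_v\le2c_v$. Lemma III.2 gives $\mathbb EW\le\mathbb EX\le\Gamma\cdot\mathrm{OPT}$.

(b) The slope bounds give
$$J(U_t)\le\kappa\sum_i\eta_i(U_t)+\sum_{i\notin U_t}c_i+\kappa\sum_{i\in U_t}\Delta_i(U_t).$$
An enabled ISP that has already revised has $M_i=c_i$, by (R1). The ISPs that have not yet revised have expected total running cost $e^{-t}\sum_ic_i$.

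Each $i\in U_t$ has a last revision time $s_i\le t$, and (R2) gives $\Delta_i(U_{s_i})\le M_i$. If $i,j\in U_t$ and $s_j<s_i$, then $j\in U_{s_i}$. This pair contributes $\delta(\lambda_{ij}+\lambda_{ji})\le(1+\nu)\delta\lambda_{ji}$ to $\sum_{i\in U_t}\Delta_i(U_t)$. Charging each pair to the member that revised later,
$$\sum_{i\in U_t}\Delta_i(U_t)\le(1+\nu)\sum_{i\in U_t}\Delta_i(U_{s_i})\le(1+\nu)\sum_{i\in U_t}M_i .$$
Thus $\mathbb EJ(U_t)\le\kappa(1+\nu)\mathbb EX+e^{-t}\sum_ic_i$. ∎

### D. Regulating the Firewall Alone

The regulator can also let the ISPs produce a suitable initial state by their own choices.

**Corollary III.4.** *Start from any state. Until a fixed time $t_0$, let the free firewall filter incoming traffic only. At $t_0$, activate outgoing filtering in all copies. With probability at least $1-Ne^{-t_0}$ every ISP has revised by $t_0$. Conditionally on this event, $\mathbb EW\le\Gamma\cdot\mathrm{OPT}$, where $W$ and $\mathrm{OPT}$ refer to the bidirectional firewall.*

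*Proof.* The probability estimate is a union bound. Before $t_0$, enabling lowers the intrusion rate of $i$ by $(1-\pi_0)d_i$ in every state. By (R2), an ISP that has revised and is disabled at $t_0$ satisfies $(1-\Pi_1)d_i\le(1-\pi_0)d_i\le c_i$. Apply Theorem III.3(a) from time $t_0$. ∎

Under our assumptions, then, direct control of the ISPs can improve on regulation of the firewall alone by at most the factor $\Gamma$.

## IV. The Limits of Full Seeding

### A. The Constant Is Sharp

**Theorem IV.1.** *Fix $\kappa,\nu\ge1$. Let $\rho(\beta)$ be the supremum of $\mathbb EW/\mathrm{OPT}$ under full seeding, over all instances with parameters $\kappa,\nu,\beta$ and $\mathrm{OPT}>0$. Then $\rho(\beta)\ge\max\{1+2\kappa\nu,\ (1+\beta)/2\}$. Consequently $\rho(\beta)=\Theta(1+\beta)$, and*
$$\lim_{\beta\to0}\rho(\beta)=1+2\kappa\nu .$$

In the extremal network, the ISPs that ought to filter narrowly win the race to disable. They suffer losses themselves, force a second class to filter, and inflict losses on a third.

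*Proof.* Use a perfect firewall. Fix $\xi\in(0,1)$, and put $R=\kappa\nu$ and $B=4/\xi$. There are three classes of $m$ ISPs, with running costs $1$, $R(1-\xi)$ and $R$. Their losses are linear, with slopes $1$, $\kappa$ and $\kappa$.

Every member of class 1 is attacked with intensity $B/m$ by each member of class 2, and with intensity $(1-\xi)/m$ by each member of class 3. The reverse intensities are $\nu$ times as large, and all other intensities vanish. For large $m$ the instance satisfies any prescribed $\beta>0$. Enabling class 1 blocks every attack, so $\mathrm{OPT}\le m$.

Let $x_1,x_2,x_3$ be the disabled fractions of the classes. Class 1 disables when $Bx_2+(1-\xi)x_3<1$. Class 2 enables when $Bx_1>1-\xi$. Class 3 always disables.

Let $s(t)=1-e^{-t}$ and define $t_1$ by $Bs(t_1)=1-\xi/2$. By the Glivenko–Cantelli theorem, with probability tending to one as $m\to\infty$, the following hold uniformly in $t$:

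- the fraction of each class that has revised by time $t$ is $s(t)+o(1)$;
- for $t\ge t_1$, the fraction of class 2 that revised in $[0,t_1]$ but not in $(t_1,t]$ is $s(t_1)e^{-(t-t_1)}+o(1)$.

Work on this event. Up to time $t_1$,
$$Bx_2+(1-\xi)x_3\le(B+1)s(t_1)+o(1)\le1-\xi/4+o(1).$$
So every revising member of class 1 disables, and $Bx_1(t_1)>1-\xi$.

After $t_1$, as long as class 1 prefers to be disabled, $x_1$ does not fall and every revising member of class 2 enables. Therefore
$$Bx_2+(1-\xi)x_3\le(1-\xi/2)e^{-(t-t_1)}+(1-\xi)s(t)+o(1).$$
The main term is affine in $e^{-t}$. It is at most $1-\xi/4$ at $t=t_1$ and at $t=\infty$, and hence throughout. By induction over revisions, class 1 prefers to be disabled forever.

The process thus ends with exactly class 2 enabled, at cost $m(1-\xi)(1+2R)$. Letting $m\to\infty$ and then $\xi\to0$ gives $\rho(\beta)\ge1+2\kappa\nu$.

For the second bound we may assume $\beta\ge1$. Take two ISPs with costs $1$ and $\beta$, unit slopes, and intensity $2\beta$ in both directions. The first to revise disables and the other stays enabled. So $\mathbb EW=(1+\beta)/2$ and $\mathrm{OPT}=1$. The remaining claims follow from Theorem III.3. ∎

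### B. What an Informed Regulator Could Gain

Delete class 2 from the construction. Disabling is then strictly dominant for everyone, and the unique equilibrium costs $m(1-\xi)(1+\kappa\nu)$. So no choice of seeds, however well informed, guarantees a ratio below $1+\kappa\nu$.

A planner who can dictate decisions faces a computational obstacle instead. Take a perfect firewall, unit costs and $\kappa=\nu=1$. Replace each vertex of a graph by $m>1/(2\beta)$ ISPs, with intensity $\beta$ between copies of adjacent vertices. If $x_v$ copies of $v$ are disabled, the social cost is
$$\sum_v(m-x_v)+2\beta\sum_{\text{edges }uv}x_ux_v .$$
This is multilinear, so it is minimized with every $x_v\in\{0,m\}$. An uncovered edge then costs more than $m$. Hence $\mathrm{OPT}$ is $m$ times the minimum size of a vertex cover.

Under the Unique Games Conjecture, that size is NP-hard to approximate within any constant below 2 [10]. The preprint [11] announces the same without the conjecture. On this class of instances, full seeding achieves $3+o(1)$ as $\beta\to0$.

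### C. Filtering in Transit

It matters that only the two ends of a path filter. Suppose that $m$ disjoint pairs of ISPs exchange attacks through one transit ISP. Any enabled firewall on a path blocks its attacks. An unblocked path costs each of its three ISPs 2, and running costs are 1. Then $\mathrm{OPT}=1$.

Under full seeding no path ever becomes unblocked, so no ISP ever re-enables. The transit ISP disables if it revises before both members of any pair have revised. This has probability
$$\int_0^1(1-s^2)^m\,ds\ge\int_0^{1/\sqrt m}(1-ms^2)\,ds=\frac2{3\sqrt m}.$$
In that event $m$ firewalls stay enabled, so the expected ratio is $\Omega(\sqrt N)$.

## V. The Price of Partial Seeding

We return to the model of Section II, with $\kappa=\nu=1$ and equal costs, scaled to 1. The symmetric intensities and the firewall are arbitrary. We may take $\beta=1$, so $\Gamma=23$.

Let each ISP start disabled independently with probability $\varepsilon$. Thus $\varepsilon=0$ is full seeding, and $\varepsilon=1$ is the unseeded start on which [1] concentrates. Let $\rho(N,\varepsilon)$ be the supremum of $\mathbb EW/\mathrm{OPT}$ over such instances with $N\ge3$ ISPs and $\mathrm{OPT}>0$.

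**Theorem V.1.** *Uniformly in $N$ and $\varepsilon\in[0,1]$,*
$$\rho(N,\varepsilon)=\Theta\big(1+\min\{\varepsilon N,\sqrt N\}\big).$$

In the worst case, randomly seeding 99% of a large population is no better in order than seeding nobody. A constant ratio requires that only $O(1)$ ISPs be missed on average.

*Proof. Upper bound.* Let $O,S,D_v$ be as in Section III-B, and let $k=|S|$. If $k=0$, Lemma III.2 bounds the ratio by 23. So assume $k\ge1$, and note that $\mathrm{OPT}\ge k$.

At an equilibrium $U$, every $i\in U$ has $bd_i\le\Delta_i\le1$. By symmetry of the intensities,
$$W\le\pi_1\sum_id_i+b\sum_{i\in U}d_i+N\le\mathrm{OPT}+2N. \tag{5}$$
The event $S\cap U_0\ne\emptyset$ has probability at most $\varepsilon k$. Using (5) on this event and Lemma III.2 on its complement,
$$\mathbb EW/\mathrm{OPT}\le23+2\varepsilon N .$$

For the other estimate, let $T$ be the first time by which every member of $S\cap U_0$ has revised. Every $v\in S\cap U_T$ chose to be disabled at some revision, so $bd_v\le ad_v\le1$. The strong Markov property and Lemma III.2, applied from time $T$, give
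$$\mathbb EW\le23\,\mathrm{OPT}+\sum_{v\in S}D_v\,\mathbb P(v\in U_T). \tag{6}$$

If $v\in S\cap U_T$, then $v$ chose to be disabled at a time $t\le T$. Just before $t$, two events hold:

1. some member of $S\cap U_0$ has not yet revised;
2. the members of $O\cap U_0$ that have not yet revised have total $w^v$-weight at most 1, by (R2).

For fixed $t$ these events are independent, since they involve disjoint sets of ISPs. Put $p=\varepsilon e^{-t}$. The first has probability at most $kp$. By the exponential Markov inequality and $1-e^{-w}\ge w/2$ on $[0,1]$, the second has probability at most
$$e\prod_{u\in O}\big(1-p(1-e^{-w_u^v})\big)\le e^{1-pD_v/2}.$$
The compensation formula for the revisions of $v$ now gives
$$D_v\,\mathbb P(v\in U_T)\le D_v\int_0^\infty kp\,e^{1-pD_v/2}\,dt=ekD_v\int_0^\varepsilon e^{-pD_v/2}\,dp\le2ek .$$
By (5) and (6),
$$\mathbb EW/\mathrm{OPT}\le23+\min\{2ek,\ 2N/k\}\le23+2\sqrt{eN}.$$

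*Lower bound.* The construction is in the spirit of the square-root examples for list heuristics for vertex cover [12]. Use a perfect firewall and intensity 2 on each edge of a graph. An ISP then disables exactly when it has no disabled neighbor.

Let $m=\lfloor\sqrt{N+1}\rfloor-1$. Take $m$ stars with $m$ leaves each, and $m$ hubs joined to all $m^2$ leaves. The remaining ISPs are isolated. Enabling the hubs and the star centers shows that $\mathrm{OPT}\le2m$.

Fix one star. Let $T_H$ be the time by which all initially disabled hubs have revised, and let $T_L$ be the corresponding time for the leaves of this star. Each is zero if there are no such ISPs. The two times are independent and identically distributed, and almost surely tie only at zero. Hence
$$\mathbb P(T_H>T_L)=\tfrac12\big(1-(1-\varepsilon)^{2m}\big).$$
On this event some hub is disabled throughout $[0,T_L]$ and has not yet revised. So all leaves of the star are enabled at $T_L$, and they stay enabled at least until that hub revises.

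With conditional probability $1/2$, the center revises after $T_L$ and before that hub. It then chooses to be disabled, and from then on neither it nor its leaves switch. This star contributes $m$ to $W$. Summing over the stars,
$$\frac{\mathbb EW}{\mathrm{OPT}}\ge\frac m8\big(1-(1-\varepsilon)^{2m}\big)=\Omega\big(\min\{\varepsilon N,\sqrt N\}\big).$$
The ratio is also at least 1, since the process converges. ∎

## VI. Conclusion

Among heterogeneous ISPs, the starting point of firewall adoption can matter by an unbounded factor. When threats are roughly reciprocal, marginal losses are comparable and single sources are small, starting with every firewall enabled keeps the expected equilibrium cost within the sharp factor $1+2\kappa\nu+o(1)$ of a planner's. A two-stage release of a free firewall has the same effect without any obligation on the ISPs.

The sharp constant for a fixed $\beta>0$ remains open. For equal costs and $\kappa=\nu=1$, we have shown only that it lies between 3 and 23. Our results also do not cover costly copies, unequal revision rates, or ISPs that anticipate how others will react.

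## References

[1] M. H. R. Khouzani, S. Sen and N. B. Shroff, "An analytical approach to the adoption of asymmetric bidirectional firewalls: Need for regulation?" arXiv:1203.1687, 2012.

[2] L. Jiang, V. Anantharam and J. Walrand, "How bad are selfish investments in network security?" *IEEE/ACM Trans. Networking*, vol. 19, no. 2, 2011.

[3] P. Naghizadeh and M. Liu, "Closing the price of anarchy gap in the interdependent security game," arXiv:1308.0979, 2013.

[4] G. Piliouras, T. Valla and L. A. Végh, "LP-based covering games with low price of anarchy," arXiv:1203.0050, 2012.

[5] M. Feldman, Y. Snappir and T. Tamir, "The efficiency of best-response dynamics," arXiv:2002.11461, 2020.

[6] W. Misiak and M. Dziubiński, "Convergence rates of random-order best-response dynamics in public good games on networks," arXiv:2602.15986, 2026.

[7] M.-F. Balcan, S. Krehbiel, G. Piliouras and J. Shin, "Near optimality in covering and packing games by exposing global information," arXiv:1109.3606, 2011.

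[8] N. Veldt, "Growing a random maximal independent set produces a 2-approximate vertex cover," arXiv:2209.04673, 2022.

[9] N. Ailon, M. Charikar and A. Newman, "Aggregating inconsistent information: Ranking and clustering," *J. ACM*, vol. 55, no. 5, 2008.

[10] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within $2-\varepsilon$," *J. Comput. Syst. Sci.*, vol. 74, no. 3, 2008.

[11] OpenAI, "The factor-two hardness threshold for vertex cover," preprint, github.com/openai/math, 2026.

[12] D. Avis and T. Imamura, "A list heuristic for vertex cover," *Oper. Res. Lett.*, vol. 35, no. 2, 2007.
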